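# Deciding Finite-State Base Conversion between Abstract Numeration Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The base conversion between two abstract numeration systems (ANSs) sends the $n$-th string of one regular language to the $n$-th string of another. It has been proposed as a compressor, and we ask when it can be carried out without large integers. We prove that: 1) for any two ANSs, it is decidable whether a finite transducer computes the conversion; 2) for substitution tilings of the line with a common expansion $\lambda$ and coordinates in $\mathbb Q(\lambda)$, it is decidable whether an overlap has finitely many descendants; and 3) for uniform languages, which include the exponentially growing languages of strongly connected deterministic automata, the conversion needs constant, logarithmic or linear memory, and the case is computable.

## 1 Introduction

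An ANS, introduced by Lecomte and Rigo [12], numbers the strings of a regular language in radix order. Sin'ya [15] compresses a string by taking its number in one ANS and writing that number in another. He determines the compression ratio of this *base conversion*, and cuts the input into blocks to avoid arithmetic on large integers. A conversion that a finite transducer computes needs no such remedy, because it runs in linear time with no arithmetic. Can we tell from the two languages whether this happens?

Earlier work gives partial criteria. Lecomte and Rigo construct transducers for reorderings of the alphabet in two classes of languages, and give a reordering that has none. Frougny [9] treats multiplicatively dependent Pisot systems. The closest work is that of Carton, Couvreur, Delacourt and Ollinger [4], who obtain a transducer whenever the two ANSs share a Pisot recurrence. They view the problem as the regularity of the support of a $\mathbb Z$-rational series, which is undecidable for general series. Bárány [1] characterizes the translations that preserve regularity and non-regularity of all relations. To our knowledge, the decision problem for two arbitrary ANSs has not been treated.

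This paper has three results. The main one is an algorithm for that problem, with no hypothesis on the languages (see Theorem 3, §5). The second, on which it depends, decides the termination of the overlap algorithm for tilings of the line, including Salem expansions (see Theorem 2, §4). The third determines the memory needed when no transducer exists, for uniform languages only (see Theorem 4, §6).

## 2 Preliminaries

### 2.1 Automata and transducers

A *transducer* is a nondeterministic finite automaton in which each transition reads one symbol, writes one symbol, or does neither. A function is *finite-state* if some transducer accepts its graph. A relation on strings of equal length is *regular* if it is a regular language over the product alphabet. Regular relations include the lexicographic order and are effectively closed under Boolean operations and projection.

**Fact 1 ([10]).** If the pairs accepted by a transducer have bounded length difference, then padding the shorter strings on the left gives a regular relation.

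**Fact 2 ([11], [2, Ch. 9]).** It is decidable whether a $\mathbb Z$-rational series takes finitely many values.

### 2.2 Counting functions

Let $C_L(n)$ and $C_L^{\le}(n)$ count the strings of $L$ of length $n$ and of length at most $n$.

**Fact 3 ([7, Theorem V.3]).** For every regular $L$ there is an $r\ge1$ such that each sequence $m\mapsto C_L(rm+i)$ is either ultimately zero or of the form $P(m)\alpha^m+O(\gamma^m)$, with $P$ a nonzero polynomial and $0<\gamma<\alpha$. The same then holds for multiples of $r$.

**Fact 4 (Perron–Frobenius).** If a nonnegative matrix has a positive eigenvector with eigenvalue $\lambda>0$, then each eigenvalue of modulus at least $\lambda$ is $\lambda$ times a root of unity.

### 2.3 Abstract numeration systems

An ANS $\mathcal S=(L,A,<)$ is an infinite regular language over an ordered alphabet. Its strings are ordered by length and then lexicographically. The order isomorphism is $\mathrm{val}_{\mathcal S}:L\to\mathbb N$, with inverse $\mathrm{rep}_{\mathcal S}$. Given a second ANS $\mathcal S'$, we write
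$$\mathrm{conv}:=\mathrm{rep}_{\mathcal S'}\circ\mathrm{val}_{\mathcal S}.$$

We add a least symbol $\diamond$ for padding, which does not affect values. The strings of length $n$ in $\diamond^*L$, in lexicographic order, then represent $0,\dots,C_L^\le(n)-1$. Take the minimal complete DFAs of $\diamond^*L$ and $\diamond^*L'$, with disjoint state sets $Q$ and $Q'$.

*Blocking* by $r$ means padding to a length divisible by $r$ and treating $r$ symbols as one. It preserves values and raises the adjacency matrix to the power $r$. Blocking either system does not change whether conv is finite-state.

**Definition 1.** The pair $(\mathcal S,\mathcal S')$ is *normal* if the following hold.

- (N1) The lengths of $w$ and $\mathrm{conv}(w)$ differ by at most a constant $j_0$.
- (N2) In the set of nonzero eigenvalues of the two adjacency matrices and their moduli, no quotient of distinct elements is a root of unity.

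**Lemma 1.** *Given two ANSs, one can either establish that* conv *is not finite-state or compute blockings that make the pair normal.*

*Proof.* By Fact 3 and monotonicity, $C_L^\le(n)=\Theta(n^d\lambda^n)$ for computable $\lambda$ and $d$. If $\lambda=1$, then $d\ge1$ and $C_L^\le$ is ultimately a polynomial on each residue class of some modulus. Monotonicity then gives $C_L^\le(n)=cn^d+O(n^{d-1})$. Define $\lambda',d',c'$ likewise.

For $n=|w|$ and $n'=|\mathrm{conv}(w)|$, we have $C_L^\le(n-1)<C_{L'}^\le(n')$ and $C_{L'}^\le(n'-1)<C_L^\le(n)$. Hence:

- if $\lambda,\lambda'>1$, then $n'\log\lambda'=n\log\lambda+(d-d')\log n+O(1)$;
- if $\lambda=\lambda'=1$ and $d=d'$, then $n'=(c/c')^{1/d}n+O(1)$;
- otherwise $n'/n$ tends to $0$ or $\infty$.

Multiplicative dependence of algebraic numbers is decidable [13]. We can therefore decide whether $n'=(r'/r)n+O(1)$ for some positive integers $r,r'$. If so, blocking by $r$ and $r'$ gives (N1), and a further common blocking gives (N2).

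If a transducer exists, pumping a cycle gives lengths $n=n_0+ri$ and $n'=n_0'+r'i$ for all $i$. Here $r,r'>0$, since conv is a bijection. By the list above, this forces $n'=(r'/r)n+O(1)$ for all strings. ∎

## 3 Base conversion using overlaps

Assume that the pair is normal. Let $N_q(m)$ count the strings of length $m$ accepted from a state $q\in Q\cup Q'$. Put $D=|Q|+|Q'|$, fix $m_0\ge D$, and restrict all sequences to $m\ge m_0$.

Let $R$ be the additive group generated by the $N_q$. It is closed under the shift $(Ef)(m)=f(m+1)$. An element $f\in R$ is determined by any $D$ consecutive values. We store it as the integer vector of its first $D$ values, with norm $\|f\|$. It has a computable expansion $f(m)=\sum_\mu p_\mu(m)\mu^m$, where the *roots* $\mu$ are nonzero eigenvalues and the $p_\mu$ are nonzero polynomials. We write $f<g$ if $f(m)<g(m)$ for all large $m$.

**Definition 2.** An element $f\in R$ is *tame* if it is zero, or if it has a unique root $\lambda$ of maximal modulus and $\lambda>0$. In the second case its *order* is $(\lambda,\deg p_\lambda)$. Orders are compared lexicographically.

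A tame sequence has constant sign beyond a computable threshold.

**Lemma 2.** *Let $f\in R$. If $\max(f,0)$ and $\max(-f,0)$ are shifts of counting functions of regular languages, then $f$ is tame. In particular, every $N_q$ is tame.*

*Proof.* By Fact 3, for some $r$ the sequence $f(rm)$ is ultimately zero or equals $\pm P(m)\alpha^m+O(\gamma^m)$. By (N2), distinct roots have distinct $r$-th powers. Thus $f=0$, or $f$ has a unique root $\mu$ of maximal modulus and $\mu^r=\alpha$. In that case (N2) gives $\mu=|\mu|$. ∎

For a string $u$ leading to a state $q$, in either system, put
$$N_u=N_q,\qquad P_u=\sum_{|y|=|u|,\ y<u}N_y,\qquad I_u(m)=\big[P_u(m),\,P_u(m)+N_u(m)\big).$$
Call $u$ and $q$ *live* if $N_q\ne0$. Prefixing $\diamond$ to $u$ changes none of these objects. For a symbol $a$, and a string $x$ of length $m$ accepted from $q$, we have
$$P_{ua}=EP_u+\sum_{c<a}N_{uc},\qquad \mathrm{val}(ux)=P_u(m)+\mathrm{rk}_q(x).\tag{1}$$
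Here $\mathrm{rk}_q(x)$ counts the smaller strings of length $m$ accepted from $q$.

**Definition 3.** Let $u$ and $v$ be strings of equal length in the first and second system. The *triple* of $(u,v)$ is $(q,q',o)$, where $q,q'$ are their states and $o=P_v-P_u$ is the *offset*. The pair $(u,v)$ is an *overlap* if $I_u(m)\cap I_v(m)\neq\emptyset$ for all large $m$. The triple of an overlap is a *type*. The pair of systems is *tame* if all offsets, including those of non-overlaps, are tame.

By (1), the triple of a *child* $(ua,vb)$ is determined by $a$, $b$ and the triple of its *parent* $(u,v)$. This is the flattening of [4]. The parent of an overlap is an overlap, so all types descend from that of $(\varepsilon,\varepsilon)$.

The right endpoint $P_u+N_u$ equals $P_y$, where $y$ is the lexicographic successor of $\diamond u$. In a tame pair, every difference between an endpoint of $I_u$ and an endpoint of $I_v$ is therefore tame. We can then decide from its triple whether $(u,v)$ is an overlap. If it is not, the two intervals are ultimately disjoint.

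**Theorem 1.** *For a normal pair,* conv *is finite-state if and only if the pair is tame and has finitely many types.*

*Proof.* Let $Z$ be the set of pairs in $\diamond^*L\times\diamond^*L'$ with equal length and equal value. By (N1) and Fact 1, conv is finite-state exactly when $Z$ is regular.

Suppose that $Z$ is regular. Given $u$ and $v$, prefix $\diamond^{j_0}$ to both. Then $\max(P_v(m)-P_u(m),0)$ counts the pairs of $Z$ of length $|u|+m$ whose prefixes of length $|u|$ are respectively $\ge u$ and $<v$. These pairs form a regular language. The same holds with $u$ and $v$ exchanged, so the pair of systems is tame by Lemma 2.

Now let overlaps $(u,v)$ and $(\bar u,\bar v)$ have the same states $q,q'$ and reach the same state of a DFA for $Z$. For each large $m$, choose $x,y$ of length $m$ with $(ux,vy)\in Z$. Then $(\bar ux,\bar vy)\in Z$. By (1), both offsets take the value $\mathrm{rk}_q(x)-\mathrm{rk}_{q'}(y)$ at $m$. They are thus equal, and there are finitely many types.

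Conversely, choose $m_1\ge m_0$ such that every child of an overlap is an overlap or has disjoint intervals for all $m\ge m_1$. This uses only the tameness of finitely many differences. By induction on length, if $(ux,vy)\in Z$ and $|x|=|y|\ge m_1$, then $(u,v)$ is an overlap. When $|x|=|y|=m_1$, membership of $(ux,vy)$ in $Z$ depends only on $x$, $y$ and the type, by (1). The finite graph of types therefore yields an automaton for $Z$. ∎

## 4 Overlaps of tilings

The leading coefficients of offsets behave like positions of tiles on a line. This section solves the finiteness problem in that setting.

**Definition 4.** A *tile system* consists of a real algebraic integer $\lambda\ge1$ and finitely many tiles. Each tile $p$ has a positive length $\ell_p\in\mathbb Q(\lambda)$ and a string of tiles $\sigma(p)=p_1\cdots p_k$ with $\lambda\ell_p=\sum_i\ell_{p_i}$. Put $z_{p,i}=\sum_{j<i}\ell_{p_j}$.

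A *real overlap* is a triple $\omega=(p,q,x)$, with $x\in\mathbb Q(\lambda)$, such that $J=[0,\ell_p]\cap[x,x+\ell_q]$ has positive length $|\omega|$. Its *children* are the real overlaps among the triples
$$(p_i,\ q_j,\ \lambda x+z_{q,j}-z_{p,i}).$$

Generating descendants is the overlap algorithm of [16], which is known to terminate when $\lambda$ is a Pisot number. A conjugate of $\lambda$ inside the unit circle contracts offsets, and one outside it drives large offsets to infinity. A conjugate on the circle, as for a Salem number, does neither. We handle it with an invariant analogous to McMullen's Galois flux [14].

**Lemma 3.** *Let $\lambda>1$, let $\mu\ne\lambda$ be a conjugate with $|\mu|\ge1$, and let $x\mapsto x^*$ be the embedding of $\mathbb Q(\lambda)$ that sends $\lambda$ to $\mu$. One can compute $C_\mu$ such that every real overlap $\omega=(p,q,x)$ with finitely many descendants satisfies $|x^*|\,|\omega|\le C_\mu$.*

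*Proof.* Being a conjugate of $\lambda>1$, the number $\mu$ is not a root of unity. By Fact 4, $\lambda\mu$ is not an eigenvalue of the matrix of $\sigma$. Hence there are unique numbers $h_p$ with
$$\lambda\mu\,h_p=\sum_i\big(z_{p,i}^*\,\ell_{p_i}+h_{p_i}\big).$$
Consider families of continuous functions $H_p:[0,\ell_p]\to\mathbb C$ with $H_p(0)=0$ and $H_p(\ell_p)=h_p$. For $0\le t\le\ell_{p_i}$, define
$$(\Psi H)_p\Big(\frac{z_{p,i}+t}{\lambda}\Big)=\frac1{\lambda\mu}\Big(\sum_{j<i}\big(z_{p,j}^*\ell_{p_j}+h_{p_j}\big)+z_{p,i}^*\,t+H_{p_i}(t)\Big).$$
The pieces agree at their ends, and the endpoint values are preserved. The map $\Psi$ contracts the uniform distance by a factor of at most $1/\lambda$, so it has a fixed point $H$. If $H^0$ is the family of linear functions, we get the computable bound
$$\|H\|\le\|H^0\|+\|\Psi H^0-H^0\|/(1-1/\lambda).$$

Write $H_p[J]$ for the increment of $H_p$ over an interval $J$, and set
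$$\Phi(\omega)=x^*|\omega|-H_p[J]+H_q[J-x].$$
Let $\omega'=(p_i,q_j,x')$ be a child with interval $J'$, and put $J''=(z_{p,i}+J')/\lambda$. As the child varies, the intervals $J''$ tile $J$. Moreover $J''-x=(z_{q,j}+J'-x')/\lambda$. The equation $H=\Psi H$ gives
$$H_{p_i}[J']=\lambda\mu H_p[J'']-z_{p,i}^*|\omega'|,\qquad H_{q_j}[J'-x']=\lambda\mu H_q[J''-x]-z_{q,j}^*|\omega'|.$$
Since $x'^*=\mu x^*+z_{q,j}^*-z_{p,i}^*$, it follows that
$$\Phi(\omega')=\lambda\mu\big(x^*|J''|-H_p[J'']+H_q[J''-x]\big).$$
Summing over the children, with multiplicity, we obtain
$$\sum_{\omega'}\Phi(\omega')=\lambda\mu\,\Phi(\omega),\qquad\sum_{\omega'}|\omega'|=\lambda\,|\omega|.\tag{2}$$

Suppose that $\omega$ and its descendants form a finite graph. By the second identity and Fact 4, $\lambda\mu$ is not an eigenvalue of its adjacency matrix. By the first identity, $\Phi$ then vanishes on the graph. Thus $|x^*|\,|\omega|\le4\|H\|$. ∎

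**Theorem 2.** *It is decidable whether a real overlap in a tile system has finitely many descendants.*

*Proof.* If $\lambda=1$, the offset of a descendant differs from $x$ by a signed sum of boundedly many tile lengths, so the answer is yes.

Let $\lambda>1$, and enumerate the descendants. Answer yes if the list becomes closed under children. Answer no if some descendant violates an inequality of Lemma 3. Both answers are correct. It remains to show that the list is finite when no violation occurs.

Let $\delta$ be the least tile length, and call $\omega$ *thick* if $|\omega|\ge\delta/\lambda$. All offsets of descendants are bounded and lie in $\frac1k\mathbb Z[\lambda]$ for one integer $k$. Their images under embeddings with $|\mu|<1$ are bounded, because each step has the form $x^*\mapsto\mu x^*+O(1)$. For thick descendants, the remaining images are bounded by $\lambda C_\mu/\delta$. There are thus finitely many thick descendants.

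If $\omega$ is not thick, its interval is a final piece of one tile and an initial piece of the other. It has exactly one child, which is $\lambda$ times longer, and so it starts a finite chain that ends in a thick overlap. Every non-thick descendant lies on such a chain starting at the given overlap or at a child of a thick one. The list is therefore finite. ∎

**Example 1.** Take the non-Pisot number $\lambda=(1+\sqrt{13})/2$, as in the fault lines of [8]. Let $\sigma(p)=pqqq$, $\sigma(q)=p$, $\sigma(p')=q'q'q'p'$ and $\sigma(q')=p'$, with $\ell_p=\ell_{p'}=\lambda$ and $\ell_q=\ell_{q'}=1$. Then $h_p=-\mu-1$ and $h_{p'}=-\lambda-1$. Hence $\Phi(p,p',0)=-\sqrt{13}\ne0$, and $(p,p',0)$ has infinitely many descendants.

## 5 Finite-state compression

An automaton can mix several exponential and polynomial growth rates. We treat them one at a time, starting with the fastest.

**Lemma 4.** *There is a procedure which, given a tame normal pair, decides whether it has finitely many types.*

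*Proof.* Let $g=(\lambda,d)$ run through the orders of the nonzero $N_q$ in decreasing order. Call a state, or a string leading to it, *large* if $N_q$ has order greater than $g$, and *medium* if it has order $g$. Let $T^>$ be the set of types with a large state, and $T^\ge$ the set of types with a large or medium state.

Orders do not increase along transitions. So if an overlap has its type in one of these sets, its parent does too. Each set can thus be enumerated from $(\varepsilon,\varepsilon)$, and the enumeration stops if the set is finite. Initially $T^>$ is empty, and finally $T^\ge$ contains all types. It suffices to decide whether $T^\ge$ is finite, given the finite set $T^>$.

*Step 1: leading coefficients.* Let $\kappa(f)\in\mathbb Q(\lambda)$ be the coefficient of $m^d\lambda^m$ in $f$. The medium states form a tile system, in which $\ell_q=\kappa(N_q)$ and $\sigma(q)$ lists the medium successors of $q$ in alphabetical order.

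Call an overlap *solid* if both states are medium and the size of $I_u\cap I_v$ has order $g$. Its offset is tame and satisfies $-N_{q'}<o<N_q$, so $\kappa(o)=\lim o(m)/(m^d\lambda^m)$. Its *shadow* $(q,q',\kappa(o))$ is therefore a real overlap. By (1), its solid children correspond exactly to the children of its shadow.

The parent of a solid overlap is solid or has its type in $T^>$. All solid types thus descend, through solid types, from a finite computable set of *seeds*. These are the solid children of $T^>$, together with the initial type if it is solid. Apply Theorem 2 to their shadows. If one has infinitely many descendants, then $T^\ge$ is infinite.

*Step 2: whole offsets.* Otherwise, the shadows below each seed form a finite DFA over pairs of symbols. By (1), each transition acts on the offset by a fixed integer affine map. Each coordinate of the offset is thus a $\mathbb Z$-rational series in the label of the path, and Fact 2 decides whether there are finitely many solid types.

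If there are infinitely many, we stop. Otherwise let $U$ be the finite set consisting of $T^>$ and the solid types. It is closed under passing to parents, so the overlaps of any type $\tau\in U$ form a computable regular relation.

*Step 3: the remaining overlaps.* Call the two strings of an overlap *partners*. We claim that $T^\ge$ is finite exactly when medium strings have boundedly many partners. Necessity holds because distinct partners of a string give distinct offsets.

For sufficiency, let $u$ be medium, say in the first system. Padding preserves types and loses no partners, so assume that $u$ begins with $\diamond^{j_0}$. The intervals of its partners then cover $I_u(m)$ for large $m$. Some partner $v$, which we call an *anchor*, meets $I_u$ in a set whose size has order $g$. The type of $(u,v)$ is in $U$. Every live string between two partners is a partner. So if there are boundedly many partners, each offset differs from that of the anchor by a signed sum of boundedly many $N_s$. This proves the claim.

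We enumerate $T^\ge$ and search in parallel for a certificate that the number of partners is unbounded. Let $(u,v)$ have type $\tau=(q,q',o)\in U$, with $q$ medium. A live string $v'>v$ of the same length is a partner of $u$ exactly when
$$\sum_{v\le y<v'}N_y<e,\qquad e:=N_q-o.\tag{3}$$
For $v'<v$ the condition is $\sum_{v'<y\le v}N_y<o+N_{q'}$. That case, and the two with the systems exchanged, are treated in the same way as (3).

A *certificate* consists of $\tau$, a nonempty set $Y$ of live states of $Q'$, and integers $c_s\ge0$ for the other live states of $Q'$, subject to two conditions.

- (a) The sequence $e'=e-\sum_{s\notin Y}c_sN_s$ is tame and positive, and has greater order than every $N_s$ with $s\in Y$.
- (b) The number of $v'$ related to $u$ is unbounded as $u$ varies. Here a live $v'$ is *related* to $u$ if there is a $v<v'$ such that $(u,v)$ has type $\tau$ and, for each live $s\notin Y$, at most $c_s$ strings $y$ with $v\le y<v'$ lead to $s$.

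Condition (a) is decidable. The relation in (b) is regular, so the number of $v'$ is a rational series in $u$, and Fact 2 decides (b). By (a), every related $v'$ satisfies (3). A certificate thus proves unboundedness.

Conversely, suppose that the number of partners is unbounded. Up to symmetry, there are medium strings $u_n$ with anchors $v_n$ of a single type $\tau$, and partners $v_n'>v_n$, such that the number of live strings between $v_n$ and $v_n'$ tends to infinity. For live $s$, let $k_{n,s}$ count the strings $y$ with $v_n\le y<v_n'$ that lead to $s$. Pass to a subsequence on which each $k_{n,s}$ is a constant $c_s$ or tends to infinity. Let $Y$ be the set of states of the second kind. Then (b) holds.

The sequences
$$f_n=e'-\sum_{s\in Y}k_{n,s}N_s=P_{u_n}+N_{u_n}-P_{v_n'}$$
are tame and positive. Since $f_1=f_n+\sum_{s\in Y}(k_{n,s}-k_{1,s})N_s$, the sequence $f_1$ exceeds every multiple of each $N_s$ with $s\in Y$, and so has greater order. Hence $e'=f_1+\sum_{s\in Y}k_{1,s}N_s$ satisfies (a). One of the two parallel searches therefore stops. ∎

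**Theorem 3 (The finite-state conversion theorem).** *Given any two ANSs, it is decidable whether their base conversion is finite-state. If it is, a transducer can be constructed.*

*Proof.* By Lemma 1, assume that the pair is normal. Run three processes in parallel.

1. Enumerate the types, continuing as long as all the endpoint differences examined are tame. If the list closes, construct a transducer as in Theorem 1.
2. Search all pairs $(u,v)$ for an offset that is not tame. If one is found, answer no.
3. Run the procedure of Lemma 4. If it reports infinitely many types, answer no.

The construction in process 1 uses only the differences that were examined, so it is valid. A negative answer means that the pair is not tame, or is tame with infinitely many types. In either case it is correct by Theorem 1. If the pair is not tame, process 2 answers. If it is tame, process 1 or process 3 answers. ∎

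**Remark 1.** Two systems are *equivalent* in the sense of [4] if $Z$ is regular without blocking. This holds exactly when conv is finite-state and (N1) holds without blocking. Equivalence of ANSs is therefore decidable as well.

## 6 One-pass compression

We now measure the cost of a conversion that may not be finite-state.

**Definition 5.** An ANS is *uniform*, with *index* $\lambda>1$, if there is a constant $c$ such that, for all $u$ and $m$, the number of $x\in A^m$ with $ux\in L$ is zero or lies in $[\lambda^m/c,\ c\lambda^m]$.

Examples are the $k$-ary systems, the exponentially growing languages of strongly connected trim DFAs, and the factorial closures of the latter.

Let $\mathrm{st}(n)$ be the least number of states of a transducer that accepts only pairs $(w,\mathrm{conv}(w))$, and accepts all of them with $|w|\le n$. For uniform systems, $\mathrm{st}(n)\le2^{O(n)}$. A *one-pass algorithm* is deterministic, receives $|w|$ in advance, reads $w$ once from left to right, and writes its output from left to right. If it uses $b(n)$ bits on inputs of length at most $n$, then guessing and checking $|w|$ gives $\mathrm{st}(n)\le n^{O(1)}2^{O(b(n))}$.

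Blocking changes $n$ and $\mathrm{st}(n)$ by at most constant factors. We therefore take two uniform systems, of indices $\lambda$ and $\lambda'$, and assume (N2). Lemma 2 and (1) do not use (N1). Each live state of the first system then has $N_q(m)=\ell_q\lambda^m+O(\gamma^m)$, with $\ell_q>0$ and $\gamma<\lambda$, and likewise for the second. Increase $m_0$ so that these counts are positive for all $m\ge m_0$.

**Lemma 5.** *Let $m,m'\ge m_0$ with $\lambda'^{m'}=\Theta(\lambda^m)$, and fix $C$. For live $u$ of length $k$ and live $v$, the differences $P_v(m')-P_u(m)$ take $O(\mathrm{st}(k+m))$ values of modulus at most $C\lambda^m$.*

*Proof.* Up to padding, the live $I_u(m)$ partition $\mathbb N$ into intervals of size $\Theta(\lambda^m)$, and so do the live $I_v(m')$. Moving $v$ by $O(1)$ places changes the difference by one of $O(1)$ amounts. We may thus assume that $P_u(m)\in I_v(m')$. Let $w,w'$ represent $P_u(m)$. Except for $O(1)$ choices of $u$, we have $|w|\ge m$ and $|w'|\ge m'$.

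Cut an accepting path for $(w,w')$ at the first point where exactly $m$ input symbols or exactly $m'$ output symbols remain. This splits $w=\alpha\xi$ and $w'=\alpha'\xi'$. Record the transducer state, the DFA states of $\alpha$ and $\alpha'$, and which event occurred. There are $O(\mathrm{st}(k+m))$ records. For each record, fix one prefix pair $(\alpha_0,\alpha_0')$ that produces it.

For any path with that record, $\mathrm{conv}(\alpha_0\xi)=\alpha_0'\xi'$. By (1), this new pair, cut $m$ and $m'$ symbols from the end, gives the same difference as $(w,w')$. If $|\xi|=m$, its input interval is the fixed interval $I_{\alpha_0}(m)$, which meets $O(1)$ output intervals. The other case is symmetric. Each record thus accounts for $O(1)$ differences. ∎

**Lemma 6.** *If $\lambda$ and $\lambda'$ are multiplicatively independent, then $\mathrm{st}(n)=2^{\Omega(n)}$.*

*Proof.* We use two standard properties of the logarithmic height $h$ on a fixed number field [3, Ch. 1]. A nonzero $\xi$ satisfies $|\xi|\ge e^{-O(h(\xi))}$. Also, by independence and the $S$-unit theorem, $h(\lambda^a\lambda'^b)=\Omega(|a|)$.

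Let $k=\lfloor\epsilon n\rfloor$ for a small fixed $\epsilon>0$. For $n\le m\le2n$, choose $m'$ with $\eta_m:=\lambda^m/\lambda'^{m'}\in[1,\lambda')$. Assign to each of the $\Theta(\lambda^k)$ live strings $u$ of length $k$ a string $v$ with $P_u(m)\in I_v(m')$. If the resulting differences are distinct for some $m$, then Lemma 5 gives $\mathrm{st}(3n)=\Omega(\lambda^k)$, as required.

Otherwise, for every $m$ there are $u_1<u_2$ with
$$P_{u_2}(m)-P_{u_1}(m)=P_{v_2}(m')-P_{v_1}(m').$$
Each side is a nonempty sum of $O(\lambda^k)$ counts of live states. Hence $\eta_m=\xi_m+O(\theta^n)$ for a fixed $\theta<1$, where $\xi_m$ is the quotient of the corresponding sums of the $\ell_q$. We have $h(\xi_m)=O(k)$.

The ratio $\eta_{m+1}/\eta_m$ takes at most two values. So $\xi_{m+1}-(\eta_{m+1}/\eta_m)\xi_m$ has height $O(k)$ and modulus $O(\theta^n)$, and it vanishes when $\epsilon$ is small and $n$ is large. Then $\eta_{2n}/\eta_n=\xi_{2n}/\xi_n$. The left side has height $\Omega(n)$ and the right side has height $O(\epsilon n)$, a contradiction. ∎

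**Theorem 4 (The memory theorem).** *For two uniform ANSs, exactly one of the following holds, and one can decide which.*

- *(i) The conversion is finite-state.*
- *(ii) $\mathrm{st}(n)=n^{\Theta(1)}$, and a one-pass algorithm computes the conversion with $O(\log n)$ bits.*
- *(iii) $\mathrm{st}(n)=2^{\Theta(n)}$, and every one-pass algorithm needs $\Omega(n)$ bits.*

*Proof.* By Lemma 6 and the proof of Lemma 1, assume that the pair is normal and $\lambda=\lambda'$. We do not assume tameness. Each $f\in R$ satisfies $f(m)=\kappa(f)\lambda^m+O(\|f\|\gamma^m)$, where $\kappa(f)$ is the coefficient of $\lambda^m$.

For live $u$ with state $q$, put $J_u=[\kappa(P_u),\kappa(P_u)+\ell_q)$. In each system these intervals tile $[0,\infty)$. Let $O_k$ be the set of triples of live pairs $(u,v)$ of length $k$ with $J_u\cap J_v\ne\emptyset$. Padding gives $O_k\subseteq O_{k+1}$, and $O_k$ determines $O_{k+1}$. Let $b_k$ be one plus the largest norm of an offset in $O_k$.

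*Two estimates.* An offset in $O_k$ has norm $O(\lambda^k)$ and bounded $\kappa$. It is therefore $O(\lambda^m)$ once $m$ exceeds a suitable multiple of $k$. Applying Lemma 5 at $D$ consecutive values of $m$ gives, for some constant $C$,
$$|O_k|=O\big(\mathrm{st}(Ck)^D\big).\tag{4}$$
Next, for $|u|=|v|=k$ and any $m\ge m_0$,
$$I_u(m)\cap I_v(m)\ne\emptyset\ \Longrightarrow\ \|P_v-P_u\|=O(b_{k+j_0}).\tag{5}$$
To see this, prefix $\diamond^{j_0}$ and choose $v_0$ of the same length with $J_u\cap J_{v_0}\neq\emptyset$. Then $|P_v(m)-P_{v_0}(m)|=O(b_{k+j_0}\lambda^m)$, so only $O(b_{k+j_0})$ live strings lie between $v$ and $v_0$.

If $\bigcup_kO_k$ is finite, then by (5) only finitely many triples occur along pairs of $Z$ before their last $m_0$ symbols. Thus $Z$ is regular and (i) holds. Otherwise the $O_k$ increase strictly, and (4) gives $\mathrm{st}(n)=n^{\Omega(1)}$.

*The limit curves.* Let $\pi$ be the spectral projection of $R\otimes\mathbb C$ for the eigenvalues $\mu$ of $E$ with $1<|\mu|<\lambda$. Put $P(t)=P_u$ for $t\in J_u$. By (1), $P(\lambda t)=EP(t)+O(1)$. Hence
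$$\Gamma(t)=\lim_{k\to\infty}E^{-k}\pi P(\lambda^kt)$$
exists uniformly in $t$. It is continuous, because the jumps of the approximants tend to zero uniformly. This is a vector form of the fractal functions of Dumont and Thomas [6]. It satisfies
$$\Gamma(\lambda t)=E\Gamma(t),\qquad\Gamma(\kappa(P_u)+t)=\pi P_u+\Gamma_q(t)\quad(0\le t\le\ell_q),$$
where $\Gamma_q$ depends only on the state $q$ of $u$, and $\Gamma_q(0)=0$. Define $\Gamma'$ likewise for $\mathcal S'$. For $t\in J_u\cap J_v$, the offset satisfies $\pi o=\Gamma'(t)-\Gamma(t)+O(1)$.

Suppose that $\Gamma\ne\Gamma'$. By scaling, they differ at a point $t_0$ lying in the first tile of both systems. The offset at $\lambda^kt_0$ is then exponentially large in $k$. As $t$ moves from $0$ to $\lambda^kt_0$, the offset starts at zero and changes by bounded steps. Thus $|O_k|=2^{\Omega(k)}$, and (4) gives (iii).

Suppose that $\Gamma=\Gamma'$. Then $\pi o$ and $\kappa(o)$ are bounded. The remaining component of $o$ results from $k$ steps $o\mapsto Eo+O(1)$ with eigenvalues of modulus at most $1$. Hence $b_k=k^{O(1)}$. The following algorithm then shows that (ii) holds unless (i) does.

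*The algorithm.* Choose $h$ with $N_q(m)\le N_{q'}(m+h)$ for all live $q,q'$ and all $m\ge m_0$. Pad the input with $j_0+h+m_0$ symbols. Suppose that we have read $ux$, where $|x|=h$, and that $m\ge m_0$ symbols remain. A *candidate* is a string $v$ of length $|u|$ such that $I_v(m+h)$ meets $I_{ux}(m)$. There are at most two candidates, they are consecutive among live strings, and one is a prefix of the padded output.

We store $x$, $m$ and the triple of $(u,v)$ for each candidate. By (5), this takes $O(\log n)$ bits. The next candidates extend the present ones by one symbol. Selecting them requires the signs of numbers $f(m)$ with $\|f\|=n^{O(1)}$ and $m=O(n)$. The recurrence gives $f(m)$ modulo any $O(\log n)$-bit prime in logarithmic space. Conversion from such residues to binary is also possible in logarithmic space [5], which gives the signs.

We write out the common prefix of the candidates, omitting the padding. Two consecutive live strings have the form $zay$ and $zby'$, where $y$ always takes the greatest symbol leading to a live state and $y'$ always takes the least. The unwritten parts are thus described by the state of $z$, the symbols $a,b$, and $|y|$. When $m=m_0$, the stored data and the remaining input determine the rest of the output by (1).

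*Deciding the case.* Theorem 3 decides (i), so it remains to decide whether $\Gamma=\Gamma'$. Both are continuous and computable to any precision at rational points, so inequality is semidecidable.

Call a live state $q$ *flat* if $\Gamma_q=0$. The increment of $\Gamma_q$ over a subtile with state $p$ at depth $k$ is $E^{-k}\pi N_p$. So $q$ is flat exactly when $\pi N_p=0$ for all $p$ reachable from $q$, which is decidable. Enumerate the tuples $(q,q',\kappa(o),\pi o)$ arising from $\bigcup_kO_k$, stopping each branch when both states are flat. We claim that $\Gamma=\Gamma'$ exactly when this list is finite and $\pi o=0$ at every stop. This makes equality semidecidable too.

If the condition holds, then $\pi o$ is bounded on $\bigcup_k O_k$, which excludes $\Gamma\neq\Gamma'$. Conversely, let $\Gamma=\Gamma'$. Then $\pi o=\Gamma_q(t)-\Gamma_{q'}(t-\kappa(o))$ throughout the intersection. So $\pi o$ is determined by $(q,q',\kappa(o))$, and it vanishes at every stop.

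Suppose that infinitely many tuples contain a non-flat state, say $q\in Q$. A tile with state $q$ is covered by one of finitely many strings of tiles of $\mathcal S'$. Hence there are one continuous function $G$ and an infinite bounded set of numbers $x$ with
$$\Gamma_q(t)=G(t+x)-G(x)\qquad(0\le t\le\ell_q).$$
Comparing two close values of $x$ gives arbitrarily small $\tau>0$ for which $\Gamma_q(t+\tau)-\Gamma_q(t)$ is independent of $t$. By continuity, $\Gamma_q(t)=tz$ for some vector $z$. Then $\pi N_p=\ell_p\lambda^{-k}E^kz$ for each live $p$ at depth $k$ below $q$. The right side tends to zero and the left side takes finitely many values, so $z=0$. Thus $q$ is flat, a contradiction. ∎

**Example 2.** Conversion from base 2 to base 4 is in case (i). For the language $\{a,b\}^*\setminus a^*b^*$, reversing the order of the alphabet is not finite-state [12]. Its only roots are $2$ and $1$, so $\pi=0$ and case (ii) holds. Compressing the language $\{a,ba\}^*$ of [15] into binary is in case (iii), by Lemma 6.

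## 7 Conclusion

Theorem 3 decides, for all ANSs, whether a base conversion is finite-state. Its main ingredient is the identity (2), which replaces the Pisot hypothesis of earlier constructions. Theorem 4 shows that, between uniform languages, a conversion that is not finite-state needs either logarithmic or linear memory, and decides which. We have not bounded the running time of the decision procedures, and we do not know whether Theorem 4 extends to non-uniform languages.
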